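# Only Trees and Cycles: A Converse for Hyperbolic Ordinal Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

The shortest-path distance of a graph generates ordinal relations of the form "$x$ is closer to $y$ than to $z$". Suzuki et al. (2019) showed that the hyperbolic plane realizes all these relations when the graph is a tree. In this paper we ask which other graphs hyperbolic space can accommodate. For graphs of bounded degree, the answer is essentially only cycles. We prove that if all triplet relations of a connected graph of maximum degree $\Delta$ hold in $D$-dimensional hyperbolic space, then its distance agrees with that of a tree or a cycle, up to an additive constant depending only on $D$ and $\Delta$. In Euclidean space, the same holds with paths in place of trees. In particular, a regular tiling of the hyperbolic plane has no ordinal embedding in a hyperbolic space of any finite dimension. The theorem fails as soon as comparisons between consecutive graph distances are omitted.

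**Keywords:** Ordinal Embedding, Hyperbolic Space, Graphical Ordinal Data, Quasi-tree

## 1. Introduction

This paper concerns ordinal embedding of graphs. Given a connected graph with shortest-path distance $d$, the task is to find a map $f$ from its vertices to a metric space $(\mathbb X,d_{\mathbb X})$ such that

$$d(x,y)<d(x,z)\ \Rightarrow\ d_{\mathbb X}(f(x),f(y))<d_{\mathbb X}(f(x),f(z)).\tag{1}$$

Suzuki et al. (2019) proved that every tree has such a map into the hyperbolic plane $\mathbb H^2$, whereas a tree of sufficiently large degree has none into $\mathbb R^D$.

Hierarchical data seldom form an exact tree, so it is natural to ask how far the positive result extends. Metric embedding suggests that it should extend a long way. After rescaling, every Gromov hyperbolic graph of bounded degree embeds in some $\mathbb H^D$ with bounded additive error (Bonk and Schramm, 2000). Condition (1) also looks permissive: it says nothing about ties, and each vertex may use its own scale of distances.

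We show that the positive result hardly extends at all. Our contributions are the following.

- We determine, up to bounded additive error, the bounded-degree graphs that satisfy (1) in a hyperbolic space of bounded dimension. They are the trees and the cycles. No symmetry, hyperbolicity or margin is assumed.
- We solve the same problem for Euclidean space, where the answer is paths and cycles. Thus, for bounded degree and at large scales, branching trees are exactly what negative curvature adds.
- We show that the restriction comes from the finest comparisons. A bounded-degree graph that fills $\mathbb H^2$ can satisfy every comparison between distances that differ by at least two.

## 2. Related Work

Dimension bounds for ordinal embedding have mostly addressed worst-case or random data. Dimension $N-1$ suffices for $N$ objects, and linear dimension can be necessary, both for quadruplets (Bilu and Linial, 2005) and for triplets (Chatziafratis and Indyk, 2024). These lower bounds come from counting and do not describe the embeddable instances. For specific data, Suzuki et al. (2019) and Tabaghi et al. (2020) gave obstructions based on packing. Bläsius et al. (2026) studied the hyperbolic dimension needed to separate edges from non-edges. A structural precedent is due to Godsil (1988), who bounded the diameter of a distance-regular graph other than a cycle in terms of the dimension of an eigenspace representation. That argument depends on the regularity of the graph.

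On the metric side, Sarkar (2011) embedded trees in $\mathbb H^2$ with distortion arbitrarily close to one. Burago and Ivanov (2015) approximated the Euclidean plane, and Gromov hyperbolic spaces of bounded geometry, by bounded-degree weighted graphs with bounded additive error. The result closest in spirit to ours is that of Gouëzel et al. (2018). They used the integrality of word distance to separate it from the Green distance of a random walk, on hyperbolic groups that are not virtually free. Their setting is group-invariant. To our knowledge, no structure theorem for general graphs satisfying (1) was previously known in either geometry.

## 3. Hyperbolic Geometry

**Notations.** Graphs are connected and unweighted, and may be infinite. We write $B(o,R)$ for the closed graph ball. A *geodesic* is a shortest path in the graph, and $|\cdot|$ is the Euclidean norm.

**Chordal Distance.** We use the upper half-space model of $\mathbb H^D$, in which

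$$\rho(x,y):=2\sinh\frac{d_{\mathbb H^D}(x,y)}2=\frac{|x-y|}{\sqrt{x_Dy_D}}.$$

The function $\rho$ orders pairs in the same way as $d_{\mathbb H^D}$. It need not satisfy the triangle inequality, but it has two other properties.

- **(I)** For fixed $o$, the quantity $\rho(x,y)/(\rho(o,x)\rho(o,y))$ is a Euclidean distance in $\mathbb R^D$. The corresponding map is $x\mapsto o_D(x-o)/|x-o|^2$.
- **(P)** $\rho(x,y)\rho(z,w)\le\rho(x,z)\rho(y,w)+\rho(x,w)\rho(y,z)$. The heights cancel, leaving Ptolemy's inequality.

On the hyperplane at height one, $\rho$ is the Euclidean distance. An ordinal embedding in $\mathbb R^D$ therefore gives one in $\mathbb H^{D+1}$.

## 4. Embeddable Graphs: Hyperbolic vs. Euclidean

We first fix the terminology and then state the results for each geometry. All proofs appear in the Supplementary Materials below.

**Preliminary: Embeddability and Closeness**

**Definition 1** *A graph is* embeddable *in $\mathbb X$ if some map $f$ satisfies (1) for all distinct vertices $x,y,z$.*

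In the language of Suzuki et al. (2019), $f$ is non-contradictory to the complete graphical ordinal triplet data. Complete quadruplet data contain these triplets, so our necessary conditions apply to them as well.

**Definition 2** *A graph $\mathcal G$ is* $C$-close *to a graph $\mathcal H$ if there is a surjection $\varphi$ from the vertices of $\mathcal G$ to those of $\mathcal H$ with $|d_{\mathcal G}(x,y)-d_{\mathcal H}(\varphi(x),\varphi(y))|\le C$ for all $x,y$.*

**Hyperbolic Space Case**

**Theorem 3** *For all $D$ and $\Delta$ there is $C$ such that every graph of maximum degree at most $\Delta$ that is embeddable in $\mathbb H^D$ is $C$-close to a tree or to a cycle.*

**Corollary 4** *The graph of a regular tiling of the hyperbolic or Euclidean plane by compact polygons is not embeddable in any $\mathbb H^D$. The dimension required by the subgraph induced on $B(o,R)$ tends to infinity with $R$. A finitely generated group with a locally finite Cayley graph embeddable in some $\mathbb H^D$ is virtually free.*

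Comparisons between consecutive distances are essential to Theorem 3.

**Proposition 5** *Some bounded-degree graph quasi-isometric to $\mathbb H^2$ has a map $f$ into $\mathbb H^2$ such that $d(x,y)+2\le d(z,w)$ implies $d_{\mathbb H^2}(f(x),f(y))<d_{\mathbb H^2}(f(z),f(w))$.*

**Euclidean Space Case**

**Theorem 6** *For all $D$ and $\Delta$ there is $C$ such that every graph of maximum degree at most $\Delta$ that is embeddable in $\mathbb R^D$ is $C$-close to a path (possibly infinite) or to a cycle.*

**Remark 7** Neither list can be shortened. Trees are embeddable in $\mathbb H^2$ (Suzuki et al., 2019), paths in a line, and cycles, as regular polygons, in either plane. We do not claim that every graph close to one of these is embeddable.

**Remark 8** Some finiteness assumption is needed. Take a countable dense subset of $\mathbb H^2$ and join points at distance less than one. Distinct points then have graph distance $\lfloor d_{\mathbb H^2}\rfloor+1$, so (1) holds.

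**Remark 9 (Technical contribution of Theorem 3)** We prove that chordal distances either grow slowly at all small scales, or grow exponentially around every vertex. In the first case the geometry is Euclidean in the limit, and a two-dimensional region would force the finitely many edges at one vertex to have a disc as their convex hull. In the second case, a graph far from every tree produces a continuum in the limit. Points of this continuum rank distant points in only finitely many ways, which we show is impossible in finite dimension.

## 5. Conclusion

For bounded degree and dimension, and up to bounded additive error, hyperbolic space realizes all triplet comparisons only for trees and cycles, and Euclidean space only for paths and cycles. The proof uses compactness and gives no explicit value of $C$. We leave open its growth in $D$, and whether it must depend on $\Delta$ for finite graphs.

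# Supplementary Materials

## A. Preliminaries

In Sections A–D, all graphs have maximum degree at most $\Delta$. For an embedded graph, $\rho(x,y)$ denotes the chordal distance between the images of $x$ and $y$. Condition (1) gives $\rho(x,y)>0$ when $d(x,y)\ge2$, and

$$d(x,y)<d(x,z)\ \Rightarrow\ \rho(x,y)\le\rho(x,z).\tag{T}$$

We use only these facts, (I) and (P), so we may rescale $\rho$ freely. Put $r_k(x)=\max\{\rho(x,y):d(x,y)\le k\}$. Then

$$r_{k-1}(x)\le\rho(x,y)\le r_k(x)\quad\text{when }d(x,y)=k.$$

Along a geodesic $(x_i)$, write $[i,j]=\rho(x_i,x_j)$ and call it the *chord* of the interval. By (T), enlarging an interval does not decrease its chord. Also, of two abutting intervals, a strictly shorter one has no larger chord.

If $\rho$ is Euclidean, cutting a geodesic into pieces of lengths $k,k-1,\dots$ therefore gives

$$r_n(x)\le m\,r_k(x)\quad\text{when }m\le k\text{ and }n\le mk-\tbinom m2.\tag{2}$$

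We often take *local limits*. A sequence of rooted graphs, carrying functions that are uniformly bounded on each ball about the root, has a subsequence along which every such ball stabilizes and the functions converge. Property (T) passes to the limit.

**Lemma 10** *Suppose that $\rho$ satisfies (T) and is within a factor $W$ of a Euclidean distance in $\mathbb R^D$. For each $\varepsilon>0$ there is an integer $A=A(D,W,\varepsilon)$ such that $[0,i]\le\varepsilon[0,n]$ along any geodesic whenever $n\ge Ai$.*

*Proof.* If $n\ge m^2i$, we can lay out consecutive intervals of lengths $i,i+1,\dots,i+m-1$. The chords between their endpoints lie between $[0,i]$ and $[0,n]$. If $[0,i]>\varepsilon[0,n]$, comparing volumes gives $m\le(1+2W^2/\varepsilon)^D$. Take $m$ larger than this and $A=m^2$. ∎

A graph has *$b$-bottlenecks* if, for every geodesic and every vertex $o$ on it, each path joining its ends meets $B(o,b)$. The next lemma is a form of the criterion of Manning (2005). We include a proof by the layering method of Chepoi and Dragan (2000).

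**Lemma 11** *A graph with $b$-bottlenecks is $(4b+2)$-close to a tree, through a map that does not increase distances.*

*Proof.* Fix a root, and call the distance from it the level. Two vertices of level $k$ are equivalent if a path through levels at least $k$ joins them. The neighbours one level below a class all lie in a single class, so the classes form a tree. The quotient map does not increase distances. Walking towards the root shows that it decreases them by at most the largest diameter of a class.

Let $x,x'$ be equivalent, of level $k$. If $k\le b$, then $d(x,x')\le2b$. Otherwise, take $v$ at distance $b+1$ from $x$ on a geodesic to the root. The path from $x$ to $x'$ misses $B(v,b)$. Hence a geodesic from $x'$ to the root meets this ball, at level at least $k-2b-1$. So $d(x,x')\le(b+1)+b+(2b+1)$. ∎

An *$R$-claw at $o$* is a set of three vertices at distance $R$ from $o$ whose mutual distances are at least $R$. Here $R$ is a positive integer.

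## B. Infinite Graphs in Euclidean Space

In this section the graph is infinite, $p$ is a nonconstant map from its vertices to $\mathbb R^D$, and $\rho(x,y)=|p(x)-p(y)|$ is assumed only to satisfy (T).

We use the following theorem of Daniilidis et al. (2015) on self-contracted curves, which need not be continuous. If $q_0,\dots,q_n\in\mathbb R^D$ satisfy $|q_j-q_k|\le|q_i-q_k|$ for $i\le j\le k$, then

$$\sum_i|q_{i+1}-q_i|\le c_D\operatorname{diam}\{q_0,\dots,q_n\},\tag{3}$$

where $c_D$ depends only on $D$. By (T), this applies to the image of every geodesic.

**Lemma 12** *There are $\lambda>0$ and $L$ such that $\rho\le L\lambda$ on edges and, for each fixed $o$,*

$$\max_{x,y\in B(o,R)}|\rho(x,y)-\lambda d(x,y)|=o(R).$$

*Proof.* **Step 1: the constant $\lambda$.** We claim that for each $\varepsilon\in(0,1)$ there is $A'$ such that

$$\frac{r_n(x)}n\le(1+\varepsilon)\frac{r_{k+1}(x)}k\quad\text{for all }x,\ k\ge1,\ n\ge A'k.\tag{4}$$

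By (2), $r_{2k+1}\le2r_{k+1}$. Hence $r_{k'+1}/k'\le r_{k+1}/k$ whenever $k'=2^ak$. Choose such a $k'$ in $(\varepsilon n/4,\varepsilon n/2]$ and put $m=\lceil n/k'\rceil+1$. For large $A'$ we have $m^2\le k'$, so (2) gives $r_n\le mr_{k'+1}$. Since $mk'\le(1+\varepsilon)n$, (4) follows.

Consequently $r_n(x)/n$ converges to $\lambda:=\inf_k r_{k+1}(x)/k$. By the triangle inequality, the limit does not depend on $x$. In particular,

$$\rho(x,y)\ge\lambda(d(x,y)-2).\tag{5}$$

**Step 2: edge lengths.** Fix $x$ with $r_1(x)>0$ and a geodesic ray $x=x_0,x_1,\dots$. Put $p_k=p(x_k)-p(x)$ and $\nu(k)=|p_k|/k$. Then $|p_k|$ is nondecreasing, $\nu(k)\to\lambda$, and $\nu(2)\ge r_1(x)/2$. We show that each large drop in $\nu$ uses up a dimension.

Let $2\le i<K\le k<2K$ with $K\ge8$, and put $g(i,k)=[0,k]-[i,k]$. By (T) at $x_k$,

$$0\le g(i,k)\le[k,2k+1]-[k,2k-i-1]\le[2k-i-1,2k+1].$$

As $k$ varies, the last intervals cover each of the first $4K$ edges at most $2i$ times. Also $|p_{4K}|\le8|p_K|$, by cutting as in (2). So (3) gives

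$$\frac1K\sum_{k=K}^{2K-1}\frac{g(i,k)}{|p_i|}\le16c_D\frac{\nu(K)}{\nu(i)}.\tag{6}$$

Expanding $|p_k-p_i|^2$ gives

$$0\le\cos\angle(p_i,p_k)\le\frac{g(i,k)}{|p_i|}+\frac{|p_i|}{2|p_k|}.\tag{7}$$

Take $A\ge8$ from Lemma 10 with $W=1$ and $\varepsilon=1/(2D)$, and put $\eta=1/(64D^2c_D)$. Suppose $I$ is a set of at most $D$ indices whose vectors have pairwise cosines in $[0,1/(2D)]$. Let $s=\min_{i\in I}\nu(i)$.

If $\lambda<\eta s$, take the least $K\ge A\max I$ with $\nu(K)\le\eta s$. Sum (6) over $i\in I$ and apply (7). We find that some $k\in[K,2K)$ can be added to $I$ while keeping the bound on cosines. By minimality of $K$, we have $\nu(K)\ge s\min(\eta/2,1/A)$. Hence $\nu(k)\ge\kappa s$, where $\kappa=\frac12\min(\eta/2,1/A)$.

Start from $I=\{2\}$ and repeat. We cannot reach $D+1$ indices, since the Gram matrix of the normalized vectors would be strictly diagonally dominant. So the process stops, and $\lambda\ge\eta\kappa^{D-1}r_1(x)/2$. This gives $L$. It also gives $\lambda>0$, because $p$ is nonconstant.

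**Step 3: the upper bound.** Fix $\varepsilon$, take $A'$ from (4), and put $m=\lceil A'/\varepsilon\rceil$. Suppose $\varepsilon R\le d(o,x)\le R$. Cut a geodesic from $o$ to $x$ into $m$ pieces of strictly decreasing lengths $d(o,x)/m+O(m)$, and let the last have length $k+2$. The last chord is at most the first, so

$$r_{k+1}(x)\le r_{k+O(m)}(o)=(\lambda+o(1))k.$$

If $d(x,y)\ge\varepsilon R$, then $d(x,y)\ge A'k$, and (4) gives $\rho(x,y)\le(1+\varepsilon)(\lambda+o(1))d(x,y)$.

If instead $d(x,y)<\varepsilon R$ or $d(o,x)<\varepsilon R$, then Step 2 and $r_n(o)/n\to\lambda$ give $\rho(x,y)\le\lambda d(x,y)+O(\varepsilon R)$. Together with (5), this proves the lemma. ∎

Next, consider any graph with a map $\pi$ from its vertices to $\mathbb R^2$ under which edges have length at most $L$. A *wave* from a vertex $v$ in a unit direction $\theta$ is an integer-valued function $h$ on the vertices, with $h(v)=0$, such that

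- **(W1)** $\max_{z\sim x}h(z)=h(x)+1$ for every $x$;
- **(W2)** $h(x)<h(x')$ implies $\langle\theta,\pi(x)\rangle\le\langle\theta,\pi(x')\rangle$;
- **(W3)** $|\langle\theta,\pi(x)-\pi(v)\rangle-h(x)|\le2L+2$ whenever $h(x)\ge1$.

**Lemma 13** *No such graph has waves from every vertex in every direction.*

*Proof.* Suppose examples exist. The rooted examples, normalized by $\pi(\text{root})=0$, form a compact space under local convergence, invariant under change of root. By Zorn's lemma it has a minimal nonempty closed invariant subset. Take a member of this subset, with root $v$. Put

$$a_x(\theta)=\max_{z\sim x}\langle\theta,\pi(z)-\pi(x)\rangle .$$

Fix $\varepsilon>0$ and let $Y=\{x:\|a_x-a_v\|_\infty<\varepsilon\}$. All vertices lie within a bounded distance of $Y$. Otherwise, moving the root away from $Y$ would give a limit with no vertex $x$ satisfying $\|a_x-a_v\|_\infty<\varepsilon$. The members with this property would form a smaller nonempty closed invariant subset.

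Given a direction $\psi$, follow a wave in that direction from $v$ using (W1). This gives a ray $(x_j)$ with $\langle\psi,\pi(x_j)\rangle=j+O(1)$. Every wave from $v$ is at most $j$ at $x_j$, so (W2) and (W3) give $|\pi(x_j)|\le j+O(1)$. Thus $\pi(x_j)=j\psi+o(j)$, and $\pi(Y)$ also contains points $j\psi+o(j)$.

For an open interval $J$, the set of directions $\theta$ for which $\langle\theta,\pi(Y)\rangle$ meets $J$ is open. It is also dense. Indeed, given an arc, choose $\psi$ perpendicular to its midpoint. For large $j$, the inner product with $j\psi+o(j)$ sweeps across $J$ as $\theta$ traverses the arc. By Baire's theorem, $\langle\theta,\pi(Y)\rangle$ is dense in $\mathbb R$ for a dense set of $\theta$.

Fix such a $\theta$ and a wave $h$ from $v$ in that direction. Write $u(x)=\langle\theta,\pi(x)\rangle$. For $j\ge1$ put

$$s_j=\inf\{u(x):h(x)\ge j\}=j+O(1).$$

If $u(x)<s_j$, then $h(x)<j$. If $u(x)>s_j$, then $h(x)\ge j$ by (W2).

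By (W1), a vertex of $Y$ with $u$ just above $s_j$ has a neighbour with $u\ge s_{j+1}$. A vertex of $Y$ with $u$ just below $s_j$ has only neighbours with $u\le s_{j+1}$. Therefore

$$|a_v(\theta)-(s_{j+1}-s_j)|\le\varepsilon\quad\text{for all }j\ge1.$$

Averaging over $j$ gives $|a_v(\theta)-1|\le\varepsilon$. By continuity this holds for every $\theta$, and $\varepsilon$ was arbitrary. So the finitely many edge vectors at $v$ have the unit disc as their convex hull, which is impossible. ∎

**Proposition 14** *Under the assumptions of this section, each vertex $o$ has $R$-claws for only finitely many $R$.*

*Proof.* Normalize so that $\lambda=1$ and $p(o)=0$. Suppose there are $R$-claws at $o$ along a sequence $R\to\infty$. After passing to a subsequence, the images of $p/R$ converge on bounded regions to a closed set $Z$.

By Lemma 12 and (5), midpoints of geodesics converge to Euclidean midpoints, so $Z$ is convex. The claws give three distinct unit vectors in $Z$, and these cannot be collinear. Hence $Z$ contains a disc, with centre $z$ and radius $a>0$, parallel to a two-dimensional subspace $P$.

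Choose roots $o_R$ with $p(o_R)/R\to z$. Take a local limit of the graph with the maps $p-p(o_R)$, and let $\pi$ be the limit map projected to $P$. We construct all the waves that Lemma 13 forbids.

Fix a vertex $v$ of the limit, represented by vertices $v_R$, and a unit vector $\theta\in P$. Take geodesics $v_R=x_0,\dots,x_n$ with $p(x_n)/R\to z+a\theta$. Lemma 12 gives $n/R\to a$ and

$$p_k:=p(x_k)-p(x_0)=k\theta+o(R)\quad\text{uniformly in }k.$$

Put $K=\lfloor n/5\rfloor$. For a fixed even $j\ge0$, uniformly in $k\in[K,2K)$,

$$[0,k]-[j,k]=\langle\theta,p_j\rangle+o(1),\qquad [k,2k]-[k,2k-j]=\langle\theta,p_{2k}-p_{2k-j}\rangle+o(1).$$

By (T) at $x_k$, the chord $[0,k]$ is within $L$ of $[k,2k]$, and $[j,k]$ is within $L$ of $[k,2k-j]$. The average of $p_{2k}-p_{2k-j}$ over $k$ telescopes to $j\theta+o(1)$. Thus

$$|\langle\theta,p_j\rangle-j|\le2L+o(1).\tag{8}$$

Pass to a subsequence along which the vertices $x_j$ and the functions $K-d(x_K,\cdot)$ converge, and call the limit function $h$. It satisfies (W1). Property (T) at $x_K$ gives (W2). Finally, if $h(x)\ge1$, choose even integers $0\le j<h(x)<j'$ within two of $h(x)$. Comparing $x$ with $x_j$ and $x_{j'}$ by (W2) and (8) gives (W3). ∎

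## C. Slow Growth

We return to graphs embedded in $\mathbb H^D$. For an integer $t\ge10$, put $\Gamma_t(v)=r_{3t}(v)/r_t(v)$. This local quantity can be read off from any distant vertex.

**Lemma 15** *If $n=d(v,y)\ge5t$, then*

$$\frac{\rho(y,v)}{2\,r_{n-t}(y)}\le\Gamma_t(v)\le\frac{4\,\rho(y,v)}{r_{n-4t}(y)}.$$

*Proof.* Take a geodesic $v=x_0,\dots,x_n=y$. By (P),

$$[0,n][t+1,3t]\le[0,3t][t+1,n]+[0,t+1][3t,n]\le2r_{3t}(v)r_{n-t}(y).$$

Since $[t+1,3t]\ge[0,t+1]\ge r_t(v)$, the first inequality follows.

For the second, cut the first $3t+1$ edges into pieces of lengths $t,t-1,t-2,4$. Each has chord at most $r_t(v)$. The triangle inequality from (I), centred at $y$, gives

$$\frac{[0,3t+1]}{[0,n][3t+1,n]}\le\frac{4r_t(v)}{[3t+1,n]^2}.$$

Now use $[0,3t+1]\ge r_{3t}(v)$ and $[3t+1,n]\ge r_{n-4t}(y)$. ∎

**Proposition 16** *There is $t_0=t_0(D,\Delta)\ge10$ with the following property. Suppose an embedded graph has diameter greater than $1200t_0$, and $\Gamma_t(v)\le2^{17}$ for all $v$ and all $10\le t\le t_0$. Then for each vertex $o$ there is $R\le t_0$ with no $R$-claw at $o$.*

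*Proof.* Otherwise, take counterexamples with $t_0\to\infty$, rooted at offending vertices $o$ and scaled so that $r_{10}(o)=1$. In each, take a geodesic $o=x_0,x_1,\dots$ to a vertex $y$ at distance $10t_0$. Put $w(x)=\rho(y,x)/\rho(y,o)$.

For $x,x'\in B(o,t_0/3)$, Lemma 15 gives

$$\rho(y,x)\le2^{18}r_{d(y,x)-t_0}(y)\le2^{18}\rho(y,x').$$

So $2^{-18}\le w\le2^{18}$ on this ball. By (I), there is a map $p$ from the ball to $\mathbb R^D$ with $p(o)=0$ and

$$\rho(x,x')=w(x)w(x')|p(x)-p(x')|.$$

The bounds on $\Gamma_t(o)$ bound $r_m(o)$ for each fixed $m$, so we can take a local limit. The limit graph is infinite and has $R$-claws at $o$ for every $R$. The map $p$ is nonconstant, and $w$ is nonincreasing along the ray $(x_k)$.

We show that $w\equiv1$ in the limit. Fix $x$ and $m>d(o,x)$. By (T), for large $k$ both $\rho(x_k,x)$ and $\rho(x_k,o)$ lie between $[k,2k-m]$ and $[k,2k+m]$. Lemma 10, read backwards from $x_{2k+m}$, gives

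$$[2k-m,2k+m]=o([k,2k+m])\quad(k\to\infty).$$

Since $w$ is nonincreasing along the ray, the Euclidean triangle inequality yields $[k,2k+m]\le(1+o(1))[k,2k-m]$. Hence $\rho(x_k,x)/\rho(x_k,o)\to1$.

Lemma 10 also gives $|p(x_k)|\to\infty$, so the same ratio tends to $w(x)$. Thus $w\equiv1$ and $\rho$ is Euclidean, contradicting Proposition 14. ∎

**Lemma 17** *Suppose that for each vertex $o$ there is $R\le R_0$ with no $R$-claw at $o$. Then the graph is $O(R_0)$-close to a path or to a cycle.*

*Proof.* Let $\gamma$ be a geodesic, or an isometric cycle of length at least $4R_0$. Let $o$ be a vertex of $\gamma$ nearest to a vertex $v$, and suppose $o$ is at distance at least $R_0$ from any end of $\gamma$. Then

$$d(v,\gamma)<R_0.\tag{9}$$

Otherwise, for each $R\le R_0$, moving $R$ steps from $o$ towards $v$ and in both directions along $\gamma$ would give an $R$-claw.

If there is an isometric cycle of length at least $4R_0$, nearest-point projection onto it finishes the proof. Assume there is none. A non-isometric cycle splits along a shortcut into two shorter closed walks. By induction, every closed walk is then a sum, modulo two, of cycles shorter than $4R_0$.

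Take a geodesic $\gamma=(x_i)$ with $o=x_0$ at distance at least $15R_0$ from its ends. For $v\in B(o,7R_0)$, let $i(v)$ index a nearest vertex of $\gamma$. Since $|i(v)|\le14R_0$, (9) applies. Let $F$ be the set of edges $uv$ in this ball with $i(u)<0\le i(v)$. For such an edge $i(v)-i(u)<2R_0$, so it lies in $B(o,3R_0)$.

A cycle shorter than $4R_0$ that meets $F$ stays in $B(o,7R_0)$, and so uses $F$ an even number of times. The same then holds for all closed walks. Since $\gamma$ uses $F$ exactly once, every path joining its ends uses $F$. The graph thus has $15R_0$-bottlenecks, and Lemma 11 makes it $C$-close to a tree with $C=60R_0+2$.

Put $H=C+R_0$. Suppose a node of this tree has three branches of depth at least $H$. Take preimages $a_1,a_2,a_3$ of nodes at depth $H$ in these branches, and a geodesic $\gamma$ from $a_1$ to $a_2$. The image of $\gamma$ passes through the branching node and stays within $C/2$ of the tree path between its ends. Hence $H-C/2\le d(a_3,\gamma)\le H+C$. A vertex of $\gamma$ nearest to $a_3$ is then at distance at least $H-C$ from both ends. This contradicts (9).

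So the nodes with two branches of depth at least $H$ form a path, and every node is within $H$ of it. If there are no such nodes, the tree has diameter less than $2H$. In both cases the tree is $2H$-close to a path. ∎

## D. Fast Growth

In this section $t\ge10$ is fixed, the embedded graph has diameter greater than $1200t$, and $Q:=\sup_v\Gamma_t(v)>2^{17}$. Put $\beta=Q/256>512$, $S=100t$ and $\ell(y)=r_S(y)$.

**Lemma 18** *The number $\beta$ is finite. For all $y$ and $n\ge S$,*

$$r_n(y)\le\beta^2r_{n-1}(y).\tag{10}$$

*Whenever $n=d(y,v)\ge2S$,*

$$\rho(y,v)\ge\beta\,r_{n-S}(y)\qquad\text{and}\qquad\rho(y,v)\ge\beta^{n/S-2}\ell(y).\tag{11}$$

*Proof.* Suppose $d(v,v')\ge60t$. Choose $y$ on a geodesic between them so that $n=d(y,v)$ and $n'=d(y,v')$ satisfy $n'-n\in\{1,2\}$. Lemma 15 and (T) give

$$\Gamma_t(v)\le\frac{4\rho(y,v)}{r_{n-4t}(y)}\le\frac{4\rho(y,v')}{r_{n'-5t}(y)}\le8\Gamma_{5t}(v').$$

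For arbitrary $v,v'$, the diameter assumption provides a vertex at distance at least $300t$ from both. Applying the last estimate twice, through that vertex, gives $\Gamma_t(v)\le64\Gamma_{25t}(v')$. Thus $Q$ is finite and $\Gamma_{25t}\ge Q/64$ everywhere.

The upper bound of Lemma 15 at scale $25t$ now gives the first part of (11), and iteration gives the second. The lower bound at scale $t$ gives (10), since $2Q\le\beta^2$. ∎

By (I), the function

$$\sigma_o(x,y)=\frac{\ell(o)\rho(x,y)}{\rho(o,x)\rho(o,y)}$$

is a Euclidean distance between images of the vertices outside $B(o,1)$. It behaves like the metric of Floyd (1980).

**Lemma 19** *There is an integer $R_1\ge4S$, depending only on $t$, such that the following hold for any geodesic with ends $x,y$.*

*(a) If it contains $o$, and $d(o,x),d(o,y)\ge2S$, then $\sigma_o(x,y)\ge1/2$.*

*(b) If it stays at distance at least $R\ge R_1$ from $o$, then $\sigma_o(x,y)\le\beta^{-R/(2S)}$.*

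*Proof.* (a) Index the geodesic from $-a$ to $b$, with $o$ at $0$. By (P),

$$[-a,S][0,b]\le[-a,0][S,b]+[-a,b][0,S].$$

By (11), $[S,b]\le[0,b]/2$. Also $[-a,0]\le[-a,S]$ and $[0,S]\le\ell(o)$. Therefore $[-a,0][0,b]\le2[-a,b]\ell(o)$.

(b) Let $zz'$ be an edge whose nearer end is at distance $n$ from $o$. Then $\rho(z,z')\le\ell(z)$. By (11), $\rho(o,z)\ge\beta^{n/S-2}\ell(z)$ and $\rho(o,z')\ge\ell(o)$. So $\sigma_o(z,z')\le\beta^{2-n/S}$. A geodesic has at most $2n+2$ such edges, which gives

$$\sigma_o(x,y)\le\sum_{n\ge R}(2n+2)\beta^{2-n/S}\le\beta^{-R/(2S)}\sum_{n\ge R}(2n+2)2^{2-n/(2S)}.$$

Choose $R_1$ so that the last sum is at most one. ∎

Below, a *continuum* is a compact connected subset of $\mathbb R^D$ with more than one point. We use two standard facts (Nadler, 1992). Every nonempty relatively open subset of a continuum contains a continuum. Any two points of a continuum lie in a subcontinuum that is minimal among those containing both.

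**Proposition 20** *Under the assumptions of this section, the graph has $b$-bottlenecks for some $b=b(D,\Delta,t)$.*

*Proof.* Suppose instead that there are such graphs without $R$-bottlenecks, for $R\to\infty$. We pass to subsequences without further comment. Limits of sets are Hausdorff limits.

**Step 1: fine chains.** In each graph, some geodesic through a vertex $o$ has its ends joined by a path outside $B(o,R)$. Let $R_1\le R'\le R$. Move every vertex of this path along a geodesic towards $o$ until it is at distance $R'$ from $o$. For the two ends, use the given geodesic. By Lemma 19, the resulting chain has $\sigma_o$-steps at most $3\beta^{-R'/(2S)}$, and its ends are at least $1/2$ apart.

For $R'=R_1$, the chain has at most $\Delta^{R_1}$ distinct vertices. Hence $\beta\le\beta_0:=6\Delta^{R_1}$ in all these graphs.

Now take $R'=R$. Write $\sigma_o(x,y)=|q(x)-q(y)|$ with $q=0$ at the first vertex, and stop the chain when $|q|$ first reaches or exceeds $1/2$. Put $w(x)=\rho(o,x)/r_{R-1}(o)$, which lies in $[1,\beta_0^2]$ by (10). On the chain, $\rho(x,y)$ is a constant multiple of $w(x)w(y)|q(x)-q(y)|$.

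The sets of pairs $(q(x),w(x))$ converge to a compact set $\Sigma$. Since the steps tend to zero, the projection $X_0$ of $\Sigma$ to $\mathbb R^D$ is a continuum.

**Step 2: removing the weights.** Call a continuum $X$ *realizable* if there are finite vertex sets $V_n$, each in one of our graphs, and maps $q_n:V_n\to\mathbb R^D$ such that $q_n(V_n)\to X$ and, after rescaling $\rho$,

$$\rho(x,y)=|q_n(x)-q_n(y)|+o(1)\quad\text{uniformly on }V_n.$$

We first show that one exists. Cover $[1,\beta_0^2]$ by finitely many closed intervals $J$ of length $1/n$. The projections of the sets $\Sigma\cap(\mathbb R^D\times J)$ are closed and cover $X_0$. One of them therefore has relative interior, and so contains a continuum $X_n$.

Let $V_n$ consist of the chain vertices with $q$ within $\operatorname{diam}(X_n)/n$ of $X_n$ and $w$ within $1/n$ of this $J$. If $R$ is large enough, $q(V_n)$ is within Hausdorff distance $\operatorname{diam}(X_n)/n$ of $X_n$. Translate, rescale $X_n$ to diameter one, and take a limit. This limit is realizable.

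Subcontinua of realizable continua are realizable. Choose a realizable $X$ of least affine dimension. Then shrink it so that no proper subcontinuum contains both of two fixed distinct points $a,a'\in X$. By the choice of dimension,

$$\text{every subset of }X\text{ with nonempty relative interior has the same affine hull as }X.\tag{12}$$

**Step 3: finitely many rankings.** Since $X$ is infinite, $|V_n|\to\infty$. By the degree bound, each $y\in V_n$ has a vertex of $V_n$ at graph distance tending to infinity, uniformly in $y$. As $\rho$ is bounded on $V_n$, (11) gives $\ell(y)\to0$. Then (10) gives

$$r_k(y)\to0\quad\text{uniformly on }V_n,\text{ for each fixed }k.\tag{13}$$

Let $x^*,y^*\in V_n$ maximize $\rho$. By (13), their graph distance tends to infinity. Let $c$ be a middle vertex of a geodesic between them. By (P),

$$\rho(c,x)\le\rho(c,x^*)+\rho(c,y^*)\quad\text{for }x\in V_n.$$

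By (10), the two terms on the right are within a factor $\beta_0^4$ of each other. With Lemma 19(a), this gives

$$\sigma_c(x,y)\ge\frac{\rho(x,y)}{8\beta_0^4\,\rho(x^*,y^*)}\quad\text{for }x,y\in V_n\setminus B(c,1).$$

Fix $u\in X\setminus\{a,a'\}$, and put $s=\min(|u-a|,|u-a'|)$ and $\eta=s/(20\beta_0^2)$. By Lemma 19(b), there is $M$ such that, for all large $n$, every geodesic between $x,y\in V_n$ with $|q_n(x)-q_n(y)|\ge\eta$ meets $B(c,M)$.

In the manner of the cone types of Cannon (1984), define the *type* of $y$ to be the vector $(d(y,g)-d(y,c))_{g\in B(c,M)}$. The number of types is bounded independently of $n$. For $x,y$ as above,

$$d(y,x)-d(y,c)=\min_{g\in B(c,M)}\big(d(y,g)-d(y,c)+d(g,x)\big).$$

Hence two vertices of $V_n$ of the same type give the same ranking, by graph distance, to all vertices of $V_n$ whose images are at least $\eta$ from both of theirs.

**Step 4: the contradiction.** Divide $\{y\in V_n:|q_n(y)-u|\le\eta\}$ into classes by type. The images of the classes converge to finitely many closed sets that cover a neighbourhood of $u$ in $X$. One of them, $U$, has relative interior. Choose $y_n$ in the corresponding class, with $q_n(y_n)\to\bar y$.

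Let $j_n$ be the largest $j$ with $r_j(y_n)\le s/2$. It exists because $|\bar y-a|>s/2$, and it tends to infinity by (13). By (10), $r_{j_n}(y_n)$ converges to some $\tau\in[10\eta,s/2]$.

Split $V_n$ according to whether $d(y_n,x)\le j_n$. The images of the two parts converge to closed sets covering $X$, with

$$X_{\rm in}\subseteq\{z:|z-\bar y|\le\tau\},\qquad X_{\rm out}\subseteq\{z:|z-\bar y|\ge\tau\}.$$

Thus $X_{\rm out}$ contains $a$ and $a'$ but not $\bar y$. Since $X$ is connected, the two sets intersect. If they met in only one point, $X_{\rm out}$ would be connected, contradicting the minimality of $X$. So they share distinct points $e,e'$. Both are at distance at least $8\eta$ from $U$.

Approximate $e$ by vertices $x_n$ from the inner part, and $e'$ by vertices $x_n'$ from the outer part. Then $d(y_n,x_n)<d(y_n,x_n')$. By Step 3, the same inequality holds for every vertex in the class of $y_n$. Applying (T) and taking limits gives $|z-e|\le|z-e'|$ for all $z\in U$. Exchanging $e$ and $e'$ gives equality.

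So $U$ lies in the hyperplane bisecting $e$ and $e'$. This hyperplane does not contain the point $e\in X$, contradicting (12). ∎

## E. Proofs of the Results in Section 4

**Proof of Theorem 3.** Take $t_0$ from Proposition 16. A graph of diameter at most $1200t_0$ is $1200t_0$-close to a single vertex, so assume the diameter is larger. If $\Gamma_t(v)\le2^{17}$ for all $v$ and all $10\le t\le t_0$, apply Proposition 16 and Lemma 17. Otherwise Proposition 20 applies for some $t\le t_0$, and Lemma 11 gives a tree. All constants depend only on $D$ and $\Delta$. ∎

**Proof of Theorem 6.** Place $\mathbb R^D$ at height one in $\mathbb H^{D+1}$. Then $\rho$ is Euclidean, and (2) gives $\Gamma_t\le4$ for all $t\ge10$. Hence either the diameter is at most $1200t_0(D+1,\Delta)$, or Proposition 16 and Lemma 17 apply. ∎

**Proof of Corollary 4.** A graph $C$-close to a tree has $O(C+1)$-bottlenecks. In a graph of degree at most $\Delta$ that is $C$-close to a cycle, balls grow at most linearly, at a rate depending only on $C$ and $\Delta$. A regular tiling is quasi-isometric to its plane, so it has neither property for any $C$. Each failure has a finite witness, which persists in all sufficiently large induced balls. Theorem 3 now gives the first two claims. The third follows because a finitely generated group quasi-isometric to a tree is virtually free (Ghys and de la Harpe, 1990, Chapter 7). ∎

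**Proof of Proposition 5.** Take the points $(a2^j,2^j)$, $a,j\in\mathbb Z$, in the upper half-plane. Join $(a,j)$ to $(a+1,j)$ and to $(\lfloor a/2\rfloor,j+1)$, and let $d_0$ be the distance in this graph. For two points at levels $j,j'$ with horizontal separation $\xi$, put $m=\max(\xi,2^j,2^{j'})$. We claim that $d_0$ and $d_{\mathbb H^2}/\log2$ both equal

$$2\log_2m-j-j'+O(1).$$

For $d_{\mathbb H^2}$, this follows from the formula for $\rho$. For $d_0$, climbing to level $\lceil\log_2m\rceil$ gives the upper bound. Conversely, a path with top level $J$ has length $2J-j-j'+e$ for some $e\ge0$, and $m\le(e+2)2^J$. Since $2\log_2(e+2)\le e+3$, the lower bound follows.

Thus $|d_0-d_{\mathbb H^2}/\log2|\le C_0$ for some constant $C_0$. Fix a positive integer $N\ge2C_0$ and join all pairs of distinct points with $d_0\le N$. The new graph has bounded degree, is quasi-isometric to $\mathbb H^2$, and has distance $d=\lceil d_0/N\rceil$. If $d(z,w)\ge d(x,y)+2$, then $d_0(z,w)>d_0(x,y)+N$. Hence $d_{\mathbb H^2}(z,w)>d_{\mathbb H^2}(x,y)$. ∎
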